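\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\bw{\mathbf w}
\def\bx{\mathbf x}
\def\bW{\mathbf W}
\def\bB{\mathbf B}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\e{\epsilon}
\def\lam{\lambda}
\def\nb{\nabla}
\def\pt{\partial}
\def\pinf{p_\infty}
\def\cV{\mathcal V}
\def\poly{\mathrm{poly}}

\begin{document}
\title{Beyond Exponential Convergence for Large Batch Training in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often modeled by a diffusion whose temperature is set by the ratio of learning rate to batch size. For a time-varying ratio, \citet{dai2018} bound the $\chi^2$ distance to the limiting Gibbs law by an exponential whose rate, the spectral gap, can be exponentially small in the batch size. We show that varying the batch size overcomes this rate. In the finite-time regime, we let the batch size depend on the iterates. For superquadratic losses that are nondegenerate at one point, the law can then be made \emph{exactly} Gibbs, in any dimension, after a time polynomial in the batch size. In the asymptotic regime, we keep the original model of a preset schedule. For almost every small perturbation of a smooth dissipative loss on $\R^d$, $d\ge2$, some schedule gives the rate $\exp(-at^{d/(d-1)})$, where $a$ depends neither on the barriers nor on the limiting batch size. This order is optimal among bounds proportional to the initial distance. No spectral hypothesis is imposed in either regime.
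\end{abstract}

\section{Introduction}

A standard model of stochastic gradient descent (SGD) is a diffusion whose temperature is proportional to the learning rate divided by the batch size. \citet{dai2018} used it to examine the observation of \citet{keskar} that large batches lead to sharp minimizers. Their main theorem concerns a temperature that varies in time and has a positive limit. It bounds the $\chi^2$ distance between the law of the iterate and the Gibbs law, which favors flat minima, by a decaying exponential. The exponent is the spectral gap of the limiting diffusion. For a loss with several wells this gap is exponentially small in the batch size \citep{holley}.

When the batch size is constant, the spectral gap gives the true rate, and no finer analysis can remove it. However, the theorem of \citet{dai2018} treats the variation of the batch size only as an error term. We ask how much can be gained from this variation, with the same drift, the same limit and the same distance.

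We obtain three results.
\begin{itemize}
\item If the batch size may depend on the iterates, the Gibbs law is reached exactly, in a time polynomial in the limiting batch size (Theorem \ref{thm:finite}).
\item If the batch size is a preset function of time, the exponential rate improves to an explicit superexponential one for almost every loss. We also prove a matching lower bound (Theorem \ref{thm:rate}).
\item For almost every loss, all eigenvalue spacings of the generator are at least polynomial, and every eigenfunction is quantitatively correlated with the loss itself (Theorem \ref{thm:generic}). This is what makes the second result unconditional.
\end{itemize}

\section{Main results}

\subsection{The diffusion model for SGD}

Let $L(\bw)$, $\bw\in\R^d$, be the risk function. With learning rate $\gamma$, batch size $M$ and gradient covariance $\beta\mathbf I$, the model of \citet{dai2018} is
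\begin{equation}\label{eqn:sde}
d\bW(t)=-\nb L(\bW(t))\,dt+\sqrt{2/\eta(t)}\,d\bB(t),\quad \bW(0)=\bw_0,\qquad \eta(t)=\frac{2M(t)}{\gamma(t)\beta}.
\end{equation}
Fix a limiting value $\eta_\infty>0$, and let $\pinf\propto e^{-\eta_\infty L}$ be the Gibbs density. Write $p(\cdot,t)$ for the density of $\bW(t)$, and put
\[
\chi(t)=\left\|\frac{p(\cdot,t)-\pinf}{\sqrt{\pinf}}\right\|_{L^2(\R^d)}.
\]
Under our assumptions, the operator $A=-\eta_\infty^{-1}\Delta+\nb L\cdot\nb$ on $L^2(\pinf)$ has eigenvalues $0=\lam_0<\lam_1\le\lam_2\le\cdots$ and an orthonormal basis of eigenfunctions $\phi_k$. Here $\Delta$ is the Laplacian, and $\lam_1=C_P/\eta_\infty$ for the Poincar\'e constant $C_P$ of $\pinf$. The bound in Theorem 2.4 of \citet{dai2018} is
\begin{equation}\label{eqn:dz}
\chi(t)^2\le\big[\lam_1(t-T)+\chi(T)^2\big]e^{-\lam_1(t-T)},\qquad t>T.
\end{equation}
If $\eta\equiv\eta_\infty$, then $|\phi_1(\bw_0)|e^{-\lam_1t}\le\chi(t)\le Ce^{-\lam_1t}$ for $t\ge1$.

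\paragraph{Main assumptions}
Let $X=\nb L\cdot\nb$, $P_0=\Delta$ and $P_{j+1}=XP_j-P_jX$. Each $P_j$ is a second order operator without a term of order zero. Put $r=d(d+1)$.
\begin{itemize}
\item[(B.1)] $L\in C^2(\R^d)$, and there are $q>1$ and $c_0,C_0>0$ such that, for all large $|\bw|$,
\[
\bw\cdot\nb L(\bw)\ge c_0|\bw|^q,\qquad \|\nb^2L(\bw)\|\le C_0|\bw|^{q-2}.
\]
\item[(B.2)] There is a point $\bw^*$, near which $L$ is $C^{r+4}$, such that $P_0,\dots,P_r$, with coefficients frozen at $\bw^*$, span all the operators $\pt_i$ and $\pt_i\pt_j$.
\end{itemize}
Assumption (B.1) implies (A.1)--(A.3) of \citet{dai2018}. For $q=2$ it is the usual smoothness and dissipativity condition \citep{raginsky}. Assumption (B.2) is used only in Theorem \ref{thm:finite}. Appendix \ref{sec:bracket} shows that it holds as soon as the Taylor coefficients of $L$ at a single point avoid a proper algebraic set.

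\subsection{Convergence in the finite-time regime}

An \emph{adaptive rule} chooses $\eta(t)$ from the path of $\bW$ up to time $t$ and from independent coin flips.

\begin{theorem}\label{thm:finite}
Let $d\ge1$, and let $L$ satisfy (B.1) with $q>2$ and (B.2). There is a constant $C$, depending only on $L$, with the following property. For every $\eta_\infty\ge2$ and every $\bw_0$, there is an adaptive rule with $1\le\eta(t)\le2\eta_\infty$ such that
\[
\eta(t)=\eta_\infty\quad\text{and}\quad p(\cdot,t)=\pinf\qquad\text{for all }\ t\ge C\eta_\infty^{\,d+6(q-1)/(q-2)}.
\]
\end{theorem}

Appendix \ref{sec:finite} contains the proof. We add two comments. \emph{First}, for a loss with several wells, (\ref{eqn:dz}) needs a time exponential in $\eta_\infty$ to halve the distance, whereas here the distance is zero after a polynomial time. Section \ref{sec:examples} shows that a time of order at least $\eta_\infty$ is necessary in general. \emph{Second}, the rule has a simple shape. It uses a small batch until a random time and the large batch afterwards. During one last unit of time it modulates the large batch slightly, as a function of $(t,\bW(t))$.

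\subsection{Convergence in the asymptotic regime}

We now return to the setting of (\ref{eqn:dz}). A \emph{schedule} is a deterministic measurable function $\eta(t)$. Some losses cannot be accelerated by any schedule (Section \ref{sec:examples}), so we make precise what we mean by almost every loss. Let $h_{\mathbf n}$, $\mathbf n\in\mathbb N^d$, be the orthonormal Hermite functions, and let $\xi_{\mathbf n}$ be independent standard normal variables. Set
\begin{equation}\label{eqn:field}
V(\bw)=a_0\sum_{\mathbf n}(1+|\mathbf n|)^{-m}\xi_{\mathbf n}h_{\mathbf n}(\bw/l_0).
\end{equation}
The constants $a_0,l_0>0$ are arbitrary, so $V$ can be as small as we like. The exponent $m$ is any number above a threshold that depends only on $d$ and $q$. Define
\[
\rho=\frac{dq}{2q-2},\qquad
\Phi_a(t)=\begin{cases}\exp(-at^{\rho/(\rho-1)}),&\rho>1,\\ \exp(-e^{at}),&\rho=1,\\ \mathbf 1\{t<1/a\},&\rho<1.\end{cases}
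\]
Note that $\rho>1$ whenever $d\ge2$, and that $\rho=d$ when $q=2$.

We call a function $\Phi$ \emph{attainable} if there are $\delta,C>0$ such that, for every initial density with $\chi(0)\le\delta$, some schedule with $\eta\ge1/C$ gives
\begin{equation}\label{eqn:attain}
\chi(t)\le C\,\Phi(t)\,\chi(0)\qquad\text{for all }t\ge0.
\end{equation}

\begin{theorem}\label{thm:rate}
Fix $\eta_\infty>0$.
\begin{itemize}
\item[(i)] Let $L_0$ satisfy (B.1), and let $L=L_0+V$. Almost surely, $\Phi_a$ is attainable for some $a>0$, and for every $a>0$ if $\rho<1$. Moreover, for every $\bw_0$ and $\e>0$, there are $T>0$ and a piecewise constant schedule, with $|\eta_\infty/\eta(t)-1|\le\e$ and $\eta(t)\to\eta_\infty$, such that
\[
\chi(t)\le\Phi_a(t-T)\qquad\text{for all }t\ge T.
\]
If $d\ge2$, then $a$ depends only on $d,q,c_0,C_0,\eta_\infty$. If also $q=2$, it does not depend on $\eta_\infty$.
\item[(ii)] Let $L$ be any loss that satisfies (B.1) with $\rho\ge1$. Then $\Phi_a$ is not attainable when $a$ is large enough.
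\end{itemize}
\end{theorem}

Appendix \ref{sec:rate} contains the proof. We add three comments. \emph{First}, for $q=2$ and $d\ge2$, the exponent $C_P(t-T)/\eta_\infty$ in (\ref{eqn:dz}) is replaced by $2a(t-T)^{d/(d-1)}$. The barriers enter only through the waiting time $T$, which may still be long. \emph{Second}, for $d=1$ and $q>2$, a preset schedule already reaches $\pinf$ in finite time. \emph{Third}, part (ii) allows large and rough schedules, but it concerns bounds of the form (\ref{eqn:attain}). It is not a lower bound for each individual starting point.

A change of temperature acts on the $k$th mode through
\[
b_k=\int L\,\phi_k\,\pinf\,d\bw,\qquad k\ge1.
\]
Thus the same function $L$ determines both the modes and the way in which the schedule reaches them. The main step towards Theorem \ref{thm:rate} is the following result, proved in Appendix \ref{sec:generic}.

\begin{theorem}\label{thm:generic}
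Fix $\eta_\infty>0$, let $L_0$ satisfy (B.1), and let $L=L_0+V$. Almost surely there is $C<\infty$ such that, for all $k\ge1$,
\[
\lam_{k+1}-\lam_k\ge(2k)^{-C},\qquad |b_k|\ge\exp(-Ck^{1/d}).
\]
\end{theorem}

\section{Examples}\label{sec:examples}

\paragraph{Weight decay}
Let $L_0$ be a positive multiple of $|\bw|^2$ plus a $C^2$ data term with bounded gradient and Hessian. Then (B.1) holds with $q=2$. For $d\ge2$, Theorem \ref{thm:rate} gives the rate $\exp(-at^{d/(d-1)})$ for $L_0+V$, however many wells there are.

\paragraph{A quadratic loss}
If $L=|\bw|^2/2$, then $\E\bW(t)=e^{-t}\bw_0$ for every rule with bounded temperature. Hence $\chi(t)\ge c|\bw_0|e^{-t}$, and the perturbation in Theorem \ref{thm:rate}(i) cannot be omitted. This loss also shows that (\ref{eqn:dz}) requires $\eta(t)$ to converge quickly. If $1/\eta(t)=1+1/(1+t)$, then $\E|\bW(t)|^2-d\sim d/t$, so $\chi(t)\ge c/t$ for large $t$. Our proofs do not use (\ref{eqn:dz}).

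\paragraph{A loss with a spurious well}
Let $h$ be a regular value of $L$, and let $\bw_0$ lie in a component $O$ of $\{L<h\}$ that contains no global minimizer. Put $g=(h-L)^3\mathbf 1_O$. For $0\le\theta\le1$ we have on $O$
\[
\theta\Delta g-\nb L\cdot\nb g\ge3\theta(h-L)\big[2|\nb L|^2-(h-L)\Delta L\big]\ge-Cg,
\]
because the bracket is positive near $\pt O$. So every adaptive rule with $\eta\ge1$ has $\E g(\bW(t))\ge e^{-Ct}g(\bw_0)$, while $\int g\,\pinf\le Ce^{-c\eta_\infty}$. The time in Theorem \ref{thm:finite} therefore cannot be $o(\eta_\infty)$.

\section{Related work}

The Fokker--Planck approach to SGD is continued by \citet{dai2021}, who add momentum, and by \citet{barbieri}, who treat degenerate noise at constant temperature. The rates in these papers are exponential. The idea that a temperature protocol can cancel the slowest mode comes from work on the Mpemba effect \citep{luraz,galraz}, where it yields a larger exponential rate. State-dependent temperatures are used for optimization by \citet{gao}.

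The closest mathematical results are in control theory. \citet{breiten} accelerate Fokker--Planck equations by modifying the potential, and \citet{duprez} obtain local exact controllability by modifying the drift. \citet{acu1,acu2} obtain doubly exponential stabilization and exact controllability with one scalar bilinear control. Our results differ as follows.
\begin{itemize}
\item We do not touch the drift. The batch size acts on the second order term, whereas the control operator of \citet{acu1,acu2} is bounded or dominated by $A^{1/2}$.
\item \citet{acu1} assume $\sqrt{\lam_{k+1}}-\sqrt{\lam_k}\ge\alpha>0$, which fails under (B.1), and they assume a lower bound on the coupling coefficients. We prove the spectral bounds that we need. Qualitative genericity results go back to \citet{uhlenbeck}; see \citet{mason} for controllability. \citet{dietlein} estimate level spacings in the different setting of alloy-type potentials in large boxes.
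\item Theorem \ref{thm:finite} is global in the starting point, with a time that is polynomial as the temperature tends to zero.
\end{itemize}

Several of our tools are borrowed. They are the moment method \citep{fattorini}, the alternation of control and dissipation \citep{lebeau}, the repeated correction of a quadratic error \citep{acu1}, the recovery of missing observations by differentiation \citep{coron,duprez}, and the filling scheme \citep{rost}. Estimate (\ref{eqn:ultra}) is a quantitative form of a known ultracontractivity property \citep{kavian}. The last step of the lower bound adapts the classical complex-analytic proof of the M\"untz theorem.

\section{Conclusion}

The spectral gap limits the diffusion model of SGD when the batch size is constant, but a varying batch size can do much better. A preset schedule generically gives a superexponential rate whose order depends only on the dimension and the growth of the loss. An adaptive rule gives exact convergence in polynomial time.

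These are statements about the diffusion model. Our rules use detailed knowledge of $L$ and $\bw_0$, and we do not propose them as training algorithms. We leave open the best power of $\eta_\infty$ in Theorem \ref{thm:finite}, a version of Theorem \ref{thm:rate}(ii) for each starting point, and the extension to anisotropic noise.

\section*{Appendix}
\appendix

\section{Preliminaries and an iteration lemma}

In the appendices $\eta$ stands for $\eta_\infty$, and we assume $\eta\ge1$. For Theorems \ref{thm:rate} and \ref{thm:generic} this is arranged by a rescaling in Appendix \ref{sec:generic}. We write $\mu=\pinf d\bw$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Norms $\|\cdot\|_{L^p}$, and integrals with no measure shown, refer to Lebesgue measure. Let $B_R=\{|\bw|<R\}$ and $\omega=1+|\bw|$. Constants may depend on $L$ but not on $\eta$.

Adding a constant, we take $\min L=1$. By (B.1),
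\begin{equation}\label{eqn:growth}
c\omega^q\le L\le C\omega^q,\qquad c\omega^{q-1}-C\le|\nb L|\le C\omega^{q-1},\qquad|\Delta L|\le\tfrac14|\nb L|^2+C.
\end{equation}
The diffusion does not explode when its temperature is bounded. Multiplication by $\sqrt{\pinf}$ transforms $A$ into
\[
H=-\eta^{-1}\Delta+Q,\qquad Q=\tfrac\eta4|\nb L|^2-\tfrac12\Delta L\ge\tfrac18|\nb L|^2-C_1.
\]
Since $Q$ is continuous and tends to infinity, the resolvent is compact and $C_c^\infty$ is a core \citep[Theorems X.28 and XIII.67]{reed}. By Girsanov's theorem, the transition density at constant $\eta$ is
\begin{equation}\label{eqn:fk}
p^\eta_t(\bx,\bw)=e^{\eta[L(\bx)-L(\bw)]/2}\Big(\frac{\eta}{4\pi t}\Big)^{d/2}e^{-\eta|\bx-\bw|^2/(4t)}\;\E\, e^{-\int_0^tQ},
\end{equation}
where $Q$ is integrated along a Brownian bridge of variance $2/\eta$ per unit time from $\bx$ to $\bw$. In particular,
\begin{equation}\label{eqn:smooth}
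\|p_1^\eta(\bx,\cdot)/\pinf\|\le C\eta^{d/4}e^{\eta L(\bx)/2}.
\end{equation}
For $\Lambda\ge1$, choose $R=R(\Lambda)=C\Lambda^{1/(2q-2)}$ so that $Q\ge4(\Lambda+C_1)$ outside $B_R$. Since $\int Q\phi^2d\mu\le\langle A\phi,\phi\rangle$,
\begin{equation}\label{eqn:local}
\langle A\phi,\phi\rangle\le\Lambda\|\phi\|^2\quad\Longrightarrow\quad\int_{B_R}\phi^2d\mu\ge\tfrac34\|\phi\|^2.
\end{equation}

Write the temperature as $(1+u(t,\bw))/\eta$ and the density as $(1+f)\pinf$. We call $u$ a control. Controls that do not depend on $\bw$ are schedules. The Fokker--Planck equation and its linearization are
\begin{equation}\label{eqn:fp}
f'=-Af+\mathcal Bu+\mathcal B(uf),\qquad y'=-Ay+\mathcal Bu,\qquad f(0)=y(0)=f_0,
\end{equation}
where
\[
\langle\mathcal Bh,g\rangle=\eta^{-1}\langle h,\Delta g\rangle=\langle h\nb L-\eta^{-1}\nb h,\nb g\rangle.
\]
Both $f$ and $y$ have mean zero, and $\chi=\|f\|$.

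\begin{lemma}\label{lem:linear}
Let $u$ vanish for $t>\tau$. Put $\nu=\sup_t\|u(t)\|_{W^{1,\infty}}$ and $\Gamma=C\eta\sqrt{1+\tau}$, with $C\ge1$ large. If $\Gamma\nu\le1/2$, then for all $t$,
\[
\|y(t)\|\le\|f_0\|+\Gamma\nu,\qquad\|f(t)-y(t)\|\le2\Gamma\nu\,(\|f_0\|+\Gamma\nu).
\]
\end{lemma}

\begin{proof}
For $g\in C_c^\infty$ we have $\int g^2(\eta|\nb L|^2-\Delta L)d\mu=2\langle g\nb L,\nb g\rangle$. With (\ref{eqn:growth}) and density, this gives $\|g\nb L\|\le C\|g\|_{H^1(\mu)}$ on $H^1(\mu)$. Hence $|\langle\mathcal B(uh),g\rangle|\le C\nu\|h\|_{H^1(\mu)}\|\nb g\|$. Put
\[
[h]^2=\sup_{t\le\tau}\Big(\|h(t)\|^2+\eta^{-1}\int_0^t\|\nb h\|^2\Big).
\]
Let $z=\mathcal Sh$ be the variational solution of $z'=-Az+\mathcal B(uh)$, $z(0)=0$. Testing with $z$ gives
\[
[\mathcal Sh]^2\le C\eta\nu^2\int_0^\tau\|h\|_{H^1(\mu)}^2\le(\Gamma\nu)^2[h]^2.
\]
So $y=e^{-tA}f_0+\mathcal S1$ satisfies $[y]\le\|f_0\|+\Gamma\nu$. The equation $f=y+\mathcal Sf$ has a unique solution, and $[f-y]\le2\Gamma\nu[y]$. After time $\tau$, both functions evolve by the contraction $e^{-tA}$.

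It remains to identify $(1+f)\pinf$ with the law of the diffusion. The function $h=1+f$ solves $h'=-Ah+\mathcal B(uh)$. Testing with its negative part gives $[h_-]\le\Gamma\nu[h_-]$, so $h\ge0$. Also $\int|\nb L|h\,d\mu$ is bounded in time. A narrowly continuous probability solution of a Fokker--Planck equation, against which the coefficients are integrable in space and time, is the flow of marginals of a solution of the martingale problem \citep[Theorem 2.5]{trevisan}. That solution is unique, since the coefficients are locally Lipschitz in $\bw$.
\end{proof}

Let $E_\Lambda$ be the span of the $\phi_k$ with $0<\lam_k\le\Lambda$.

\begin{lemma}\label{lem:iterate}
Let $\varrho,c_1>0$, $D\ge1$ and $n_0\ge9$. Suppose that for every real $n\ge n_0$ there is $\Lambda\ge c_1n^{1/\varrho}$ with the following property. For every $f_0$ of mean zero, some control that vanishes after a time $\tau\le2n/\Lambda$ satisfies
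\[
y(\tau)\perp E_\Lambda,\qquad\Gamma\nu\le e^{Dn/3}\|f_0\|.
\]
Put $n_j=(4/3)^jn_0$, $t_0=0$ and $t_{j+1}=t_j+(4D/c_1)n_j^{1-1/\varrho}$. If $\chi(0)\le e^{-3Dn_0}$, then a concatenation of such controls gives
\begin{equation}\label{eqn:iterate}
\|u(t)\|_{W^{1,\infty}}+\chi(t)\le e^{3Dn_0-2Dn_j}\chi(0),\qquad t_j\le t<t_{j+1}.
\end{equation}
If $\varrho<1$, then $t_\infty=\lim t_j\le C(\varrho)(D/c_1)n_0^{1-1/\varrho}$, and the law at time $t_\infty$ is $\pinf$.
\end{lemma}

\begin{proof}
Start a stage with $\|f\|=\delta\le e^{-3Dn}$. Apply the given control, and then take $u=0$ for a time at least $2Dn/\Lambda$. This fits into a stage of length $(4D/c_1)n^{1-1/\varrho}$. By Lemma \ref{lem:linear}, $\nu+\|f\|\le5e^{Dn/3}\delta\le e^{Dn}\delta$ throughout the stage. After time $\tau$, $y$ decays at rate at least $\Lambda$. So at the end of the stage
\[
\|f\|\le2e^{Dn/3}e^{-2Dn}\delta+4e^{2Dn/3}\delta^2\le e^{-Dn}\delta.
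\]
Since $n_j=3(n_{j+1}-n_j)$, induction gives $\chi(t_j)\le e^{-3D(n_j-n_0)}\chi(0)\le e^{-3Dn_j}$, and (\ref{eqn:iterate}) follows. The last assertion holds because $\chi(t)\to0$ as $t\uparrow t_\infty$ and the paths are continuous.
\end{proof}

\section{Discussion of assumption (B.2)}\label{sec:bracket}

The coefficients of $P_0,\dots,P_r$ at $\bw^*$ are polynomials in the derivatives of $L$ at $\bw^*$ of order at most $r+2$. So the spanning condition fails exactly on an algebraic set, and one example shows that this set is proper.

Choose vectors $\mathbf e_1,\dots,\mathbf e_{r/2}$ with nonzero first coordinates such that the matrices $\mathbf e_j\mathbf e_j^\top$ span the symmetric matrices. These vectors span $\R^d$. Near $\bw^*=0$, take $L=w_1+\e g$ with $g=\sum_j(\mathbf e_j\cdot\bw)^{2j+1}$. For $k\ge1$,
\[
P_k=-\e\big[2(\pt_1^{k-1}\nb^2g):\nb^2+(\pt_1^{k-1}\nb\Delta g)\cdot\nb\big]+O(\e^2).
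\]
At the origin, the bracket is a nonzero multiple of $\mathbf e_j\cdot\nb$ for $k=2j-1$, and of $(\mathbf e_j\cdot\nb)^2$ for $k=2j$. Hence (B.2) holds for small $\e\ne0$.

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

Translate so that $\bw^*=0$, which changes only the constants in (B.1). Put
\[
s=\frac q{2q-2}<1,\qquad a_1=\frac3{1-s}=\frac{6(q-1)}{q-2}.
\]

\paragraph{Step 1: low modes cannot remain almost harmonic}
Let $\Lambda\ge2$, $\tau=1/\Lambda$ and $R=R(\Lambda)\ge1$. For $\phi\in E_\Lambda$ with $\|\phi\|=1$, put $\phi(t)=e^{-tA}\phi$ and $v(t)=\Delta\phi(t)$. We claim that
\begin{equation}\label{eqn:observe}
\e:=\|v\|_{L^2((0,\tau)\times B_{3R})}\ge\exp(-C\eta\Lambda^s\log\Lambda).
\end{equation}
We may assume $\e\le1$. Let $K$ denote any quantity bounded by $\exp(C\eta\Lambda^s)$. By (B.2), there is $r_0\le1$ such that $L\in C^{r+4}(B_{2r_0})$ and, on $B_{r_0}$, each $\pt_i$ is a combination of $P_0,\dots,P_r$ with bounded coefficients.

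By (\ref{eqn:growth}), $1/\pinf\le K$ on $B_{5R}$. Interior estimates for $\Delta\phi_k=\eta(X\phi_k-\lam_k\phi_k)$ have constants polynomial in $\eta\Lambda$. The dimension of $E_\Lambda$ is also at most polynomial in $\eta\Lambda$, by Neumann bracketing for $H$. So every unit vector of $E_\Lambda$ has norm at most $K$ in $C^2(B_{4R})$ and in $C^{r+4}(B_{r_0})$. Each time derivative costs a factor at most $\Lambda$, and $v=\eta(\pt_t+X)\phi(t)$. Therefore
\begin{equation}\label{eqn:vbound}
\|v\|_{C^1([0,\tau]\times B_{4R})}+\|v\|_{C^{r+2}([0,\tau]\times B_{r_0})}\le K.
\end{equation}
Interpolation with the $L^2$ norm gives, for some $\alpha=\alpha(d)>0$,
\[
\|v\|_{C^0([0,\tau]\times B_{3R})}+\|v\|_{C^{r+1}([0,\tau]\times B_{r_0})}\le K\e^\alpha.
\]
Now $P_0\phi(t)=v$ and
\[
P_{j+1}\phi(t)=(\pt_t+X)P_j\phi(t)-\eta^{-1}P_jv.
\]
Thus $P_j\phi(t)$ is a combination of derivatives of $v$ of order at most $j+1$. It follows that $|\nb\phi|\le K\e^\alpha$ on $B_{r_0}$.

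Subtract from $\phi$ the Newtonian potential of $v(0)\mathbf 1_{B_{3R}}$, whose gradient is at most $K\e^\alpha$. The difference $h$ is harmonic in $B_{3R}$. The mean $I(x)$ of $|\nb h|^2$ over $B_x$ is a power series in $x$ with nonnegative coefficients. By H\"older's inequality,
\[
\sup_{B_R}|\nb h|^2\le2^dI(2R)\le2^dI(r_0)^\vartheta I(3R)^{1-\vartheta}\le K\e^{2\alpha\vartheta},\qquad\vartheta=\frac{\log(3/2)}{\log(3R/r_0)}.
\]
Hence $\sup_{B_R}|\nb\phi|\le K\e^{\alpha\vartheta}$. On the other hand, let $c$ be the value of $\phi$ at the origin. Since $\|\phi-c\|\ge1$, (\ref{eqn:local}) applies to $\phi-c$ and gives $\sup_{B_R}|\nb\phi|\ge1/(2R)$. As $1/\vartheta\le C\log\Lambda$, this proves (\ref{eqn:observe}).

\paragraph{Step 2: exact convergence from a neighborhood of $\pinf$}
Let $\zeta$ be a smooth cutoff with $\mathbf 1_{B_{3R}}\le\zeta\le\mathbf 1_{B_{4R}}$ and $|\nb\zeta|\le C$. For $\phi\in E_\Lambda$, use the control $u(t)=\zeta\Delta\phi(\tau-t)$ on $[0,\tau]$. For every $\tilde\phi\in E_\Lambda$,
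\[
\langle y(\tau),\tilde\phi\rangle=\langle f_0,\tilde\phi(\tau)\rangle+\eta^{-1}\int_0^\tau\langle\zeta\Delta\phi(t),\Delta\tilde\phi(t)\rangle\,dt.
\]
By (\ref{eqn:observe}), the last term is a positive definite form on $E_\Lambda$, with least eigenvalue at least $\exp(-C\eta\Lambda^s\log\Lambda)$. So we can choose $\phi$ with $y(\tau)\perp E_\Lambda$. By (\ref{eqn:vbound}), the resulting control satisfies
\[
\Gamma\nu\le\exp(C\eta\Lambda^s\log\Lambda)\|f_0\|.
\]
Put $\varrho=(1+s)/2<1$ and $\Lambda=n^{1/\varrho}$. If $n\ge n_0=C\eta^{a_1}$ with $C$ large, the last exponent is at most $n$. Lemma \ref{lem:iterate} applies with $D=3$ and $c_1=1$. We conclude that there is $C_2$ such that every density with
\begin{equation}\label{eqn:radius}
\chi\le\exp(-C_2\eta^{a_1})
\end{equation}
can be steered to $\pinf$ within one unit of time, by a control with $|u|\le1/2$.

\paragraph{Step 3: coming down from infinity}
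Let $\kappa=2-2/q>1$, so that $|\nb L|^2\ge cL^\kappa-C$. For $0\le t\le1$, put $g(t)=\frac12t^{\kappa/(\kappa-1)}$ and $F=e^{\eta g(t)L}$. Then $g'=Cg^{1/\kappa}$, and by (\ref{eqn:growth}),
\[
\frac{(\pt_t-A)F}{F}=\eta g'L+g\Delta L-\eta g(1-g)|\nb L|^2\le\eta\big(Cg^{1/\kappa}L-cgL^\kappa+C\big)\le C\eta.
\]
So $e^{-C\eta t}F(t,\bW(t))$ is a supermartingale that starts from $1$. Hence $\E_{\bx}e^{\eta L(\bW(1))/2}\le e^{C\eta}$ for all $\bx$. Together with (\ref{eqn:smooth}), this gives
\begin{equation}\label{eqn:ultra}
\sup_{\bx}\|p_2^\eta(\bx,\cdot)/\pinf\|\le e^{C\eta}.
\end{equation}
By Markov's inequality and the Markov property, there is also a radius $R_0$ such that $\P_{\bx}(\bW(t)\in B_{R_0})\ge1/2$ for all $\bx$, all $t\ge1$ and all constant $\eta\ge1$.

\paragraph{Step 4: reaching the neighborhood in polynomial time}
Call the process \emph{hot} when its inverse temperature is $1$, and \emph{cold} when it is $\eta$. It starts hot, and it may switch permanently to cold at the times $2,4,6,\dots$. Let $p_h$ and $p_c$ be the densities of the hot and cold parts of its law, and let $p_d=\pinf-p_c$. At each of these times, a hot process at $\bw$ switches with probability $\min\{1,p_d(\bw)/p_h(\bw)\}$. This subtracts $\min\{p_h,p_d\}$ from both $p_h$ and $p_d$. Between these times, $p_d$ evolves by the cold semigroup. So $p_d\ge0$ always, and $p_h$ and $p_d$ have the same mass.

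Consider a round of length $2$ that begins with mass $\mathfrak m$. There is $c>0$ such that, for $\bx\in B_{R_0}$,
\[
p^1_1(\bx,\bw)\ge2c\ \text{ if }\bw\in B_{R_0+1},\qquad p^\eta_{1/\eta}(\bx,\bw)\ge c\ \text{ if }|\bw-\bx|\le1/\eta.
\]
Both bounds follow from (\ref{eqn:fk}). For the second, note that the bridge stays with probability at least $1/2$ in a fixed ball, on which $Q\le C\eta$. By Step 3, just before the switching at the end of the round,
\[
p_h\ge c\,\mathfrak m\,\mathbf 1_{B_{R_0+1}},\qquad p_d(\bw)\ge c\int_{B_{R_0}}\mathbf 1\{|\bw-\bx|\le1/\eta\}\,\tilde p_d(\bx)\,d\bx.
\]
Here $\tilde p_d$ is $p_d$ at a time $1/\eta$ before the end, and it has mass at least $\mathfrak m/2$ in $B_{R_0}$. The second lower bound is pointwise at most the first, and its integral is at least $c'\eta^{-d}\mathfrak m$. So each round multiplies the mass by at most $1-c'\eta^{-d}$.

After $J$ rounds, switch to cold in any case and wait two units of time. The law minus $\pinf$ equals $p_h-p_d$ before this wait, so (\ref{eqn:ultra}) gives
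\[
\chi\le2\exp(C\eta-c'\eta^{-d}J).
\]
This implies (\ref{eqn:radius}) for $J=\lceil C\eta^{d+a_1}\rceil$. Now apply Step 2, and take $u=0$ afterwards. Since $\eta\ge2$ and $|u|\le1/2$, the inverse temperature stays in $[1,2\eta]$. \qed

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

Replacing $\bW$ by $\sqrt{\eta_\infty}\,\bW$ replaces $L$ by $\eta_\infty L(\cdot/\sqrt{\eta_\infty})$ and $\eta_\infty$ by $1$. This preserves time, $\chi$, the eigenvalues and the form of (\ref{eqn:field}). It multiplies $b_k$ by $\eta_\infty$, and $c_0,C_0$ by $\eta_\infty^{1-q/2}$. From now on we take $\eta=1$.

Let $\cV$ be the closure of $C_c^\infty$ under the norm
\[
\|U\|_\cV=\sup\omega^q\big(|U|+|\nb U|+\|\nb^2U\|\big).
\]
The norms of the Hermite functions grow polynomially. We take $m\ge1$ so large that $\sum(1+|\mathbf n|)^{-m}\|h_{\mathbf n}\|_\cV<\infty$. Then $V\in\cV$ almost surely, and $\E\|V\|_\cV^2<\infty$. For $U\in\cV$, the loss $L+U$ satisfies (B.1) with constants $c_0/2$ and $2C_0$, and its potential is
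\begin{equation}\label{eqn:potential}
Q+\tfrac12AU+\tfrac14|\nb U|^2.
\end{equation}
This is a bounded perturbation of $Q$. We write $\poly(k)$ for a bound $Ck^C$, where $C$ may depend on the realized loss but not on $k$.

\paragraph{Step 1: two estimates}
Put $\psi_k=\phi_k\sqrt{\pinf}$ and $R=R(1+\lam_{k+1})$. Lemma \ref{lem:weyl} below, whose proof is independent of this appendix, gives $\lam_k\asymp k^{1/\rho}$. Hence $R^q\le Ck^{1/d}$. For $\psi\in\{\psi_k,\psi_{k+1}\}$, with eigenvalue $\lam$,
\begin{equation}\label{eqn:decay}
|\psi|+|\nb\psi|+|\Delta\psi|\le\poly(k)\,e^{-(|\bw|-R)_+/2}.
\end{equation}
Indeed, $|\psi|\le e^{(\lam+C_1)t}e^{t\Delta}|\psi|$. With $t=1/(1+\lam)$, this shows that $|\psi|\le\poly(k)$ and that $\psi$ vanishes at infinity. Outside $B_R$ we have $Q-\lam\ge1$, so $e^{R-|\bw|}$ is a supersolution, and $|\psi|\le\poly(k)e^{R-|\bw|}$ by the maximum principle. The equation and the interior gradient estimate bound the other two terms.

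For a real or complex $G\in L^1\cap L^2$, put $\sigma(G)^2=\E|\int GV|^2$. For every $\Theta\in H^1(\R^d)$,
\begin{equation}\label{eqn:rich}
\Big|\int G\Theta\Big|\le C\,\sigma(G)^{\frac1{2m}}\,\|G\|_{L^2}^{1-\frac1{2m}}\big(\|\nb\Theta\|_{L^2}+\|\omega\Theta\|_{L^2}\big).
\end{equation}
To see this, expand in the dilated Hermite basis. The square of the left side is at most $\sum(1+|\mathbf n|)^{-1}|G_{\mathbf n}|^2$ times $\sum(1+|\mathbf n|)|\Theta_{\mathbf n}|^2$. The second sum is bounded by the quadratic form of the harmonic oscillator. For the first, apply H\"older's inequality and $\sigma(G)^2=c\sum(1+|\mathbf n|)^{-2m}|G_{\mathbf n}|^2$.

\paragraph{Step 2: every pair of levels can be split}
Fix any $L$ that satisfies (B.1), and any choice of eigenfunctions. Put
\[
F=(\psi_k+i\psi_{k+1})^2,\qquad G_k=-\tfrac12\nb\cdot(\nb F+F\nb L).
\]
Then $\int F=0$, and $\int G_kU=\frac12\int F\,AU$ for $U\in\cV$. We claim that
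\begin{equation}\label{eqn:split}
\sigma(G_k)\ge1/\poly(k).
\end{equation}
Let $v=\bar F-\int\bar Fd\mu$, and solve $A\Theta=v$ with $\int\Theta\,d\mu=0$. Fix a ball outside which $AL=|\nb L|^2-\Delta L\ge1$. Since $\|\Theta\|\le\|v\|_{L^\infty}/\lam_1$, interior estimates give $|\Theta|\le C\|v\|_{L^\infty}$ on this ball, with $C\ge1$.

Let $\Theta_1$ be any of $\pm\mathrm{Re}\,\Theta$ and $\pm\mathrm{Im}\,\Theta$. The function $z=\Theta_1-C\|v\|_{L^\infty}L$ is nonpositive on the ball, and $Az\le0$ outside it. So $\|\nb z_+\|^2=\langle Az,z_+\rangle\le0$, and $z_+=0$. Thus $|\Theta|\le\poly(k)\omega^q$. The gradient estimate on balls of radius $\omega^{1-q}$ then gives $|\nb\Theta|\le\poly(k)\omega^{2q}$.

By (\ref{eqn:decay}) we may integrate by parts, and (\ref{eqn:local}) gives
\[
2\int G_k\Theta=\int Fv=\int|F|^2\ge\frac1{|B_R|}\Big(\int_{B_R}(\psi_k^2+\psi_{k+1}^2)\Big)^2\ge\frac1{|B_R|}.
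\]
By (\ref{eqn:decay}), cutting $\Theta$ off smoothly at radius $R+Ck$, with $C$ large, loses at most half of this lower bound. Also $\|G_k\|_{L^2}\le\poly(k)$. Now (\ref{eqn:rich}) proves (\ref{eqn:split}).

\paragraph{Step 3: the spacings}
Let $\hat V$ be an independent copy of $V$. For $0<\e<1$, the fields
\[
V_\pm=\sqrt{1-\e^2}\,V\pm\e\hat V
\]
have the law of $V$. Let $A,H,\lam_j,\psi_j$ refer to $L=L_0+V$. By (\ref{eqn:potential}), the Schr\"odinger operators of $L_0+V_\pm$ differ from $H\pm\e P$, where $P=\frac12A\hat V$, by potentials bounded by $\e^2\Xi$. Here $\Xi=C(1+\|V\|_\cV+\|\hat V\|_\cV)^2$, and $C$ depends only on $L_0$.

Let $S(U)$ be the sum of the lowest $k+1$ eigenvalues for the loss $L_0+U$. It is the minimum of the trace over subspaces of dimension $k+1$. By (\ref{eqn:potential}), $S(V)$ is integrable. Define
\[
Z_{k,\e}=2S(V)-S(V_+)-S(V_-)+2(k+1)\e^2\Xi,\qquad\text{so that}\quad\E Z_{k,\e}\le Ck\e^2.
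\]
We bound $S(V_\pm)$ by the trace on the span of $\psi_0,\dots,\psi_{k-1},e_\pm$, where $e_\pm$ are unit vectors in the plane spanned by $\psi_k$ and $\psi_{k+1}$. The choice $e_\pm=\psi_k$ gives $Z_{k,\e}\ge0$. Next, let $e_+$ and $e_-$ be orthogonal eigenvectors of the compression of $P$ to this plane, for its smaller and larger eigenvalue respectively. These two eigenvalues differ by $|\int PF|=|\int G_k\hat V|$. Hence
\[
Z_{k,\e}\ge\e\Big|\int G_k\hat V\Big|-(\lam_{k+1}-\lam_k).
\]
The variable $\Upsilon=\sum_{k,j\ge1}k^{-3}2^{3j/2}\,\E[Z_{k,2^{-j}}\mid V]$ has nonnegative terms and finite mean, so it is almost surely finite. Integrating the last inequality over $\hat V$, we get for all $k\ge1$ and all $\e=2^{-j}$,
\[
\lam_{k+1}-\lam_k\ge c\,\e\,\sigma(G_k)-\Upsilon k^3\e^{3/2}.
\]
By (\ref{eqn:split}), some $\e\ge1/\poly(k)$ makes the second term at most half of the first. This proves the first bound of the theorem.

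\paragraph{Step 4: the derivative of $b_k$}
Fix a loss with polynomial spacings. In this step we normalize it by $\int e^{-L}=1$, which does not change $b_k$, so that $\psi_0=e^{-L/2}$. Write $\lam,\phi,\psi,b$ for the objects of index $k$. Let $g\perp\phi$ solve
\[
(A-\lam)g=L-b\phi.
\]
Then $\|g\|+\|\nb g\|+\|Ag\|\le\poly(k)$.

Suppose $\|U\|_\cV\le1/\poly(k)$. By (\ref{eqn:potential}) and the perturbation theory of a simple eigenvalue, the $k$th eigenfunction for $L+U$ is $\psi-\frac12(H-\lam)^{-1}(\psi AU)$, with the reduced resolvent. Also, $(L+U)e^{-(L+U)/2}$ is $L\psi_0+U(1-L/2)\psi_0$. Both expansions have $L^2$ errors at most $\poly(k)\|U\|_\cV^2$. So $b_k(L+U)$, up to its sign and a normalizing factor in $[1/2,2]$, equals
\[
b+\int U\Big(1-\frac L2\Big)\phi\,d\mu-\frac12\int g\phi\,AU\,d\mu+O\big(\poly(k)\|U\|_\cV^2\big).
\]
Integration by parts gives
\begin{align*}
\int g\phi\,AU\,d\mu&=\int\nb U\cdot(g\nb\phi+\phi\nb g)\,d\mu,\\
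\int\nb U\cdot(g\nb\phi-\phi\nb g)\,d\mu&=\int U(gA\phi-\phi Ag)\,d\mu=-\int U\phi(L-b\phi)\,d\mu.
\end{align*}
Hence the term that is linear in $U$ is $\int\tilde G_kU-\frac b2\int U\phi^2d\mu$, where
\[
\tilde G_k=\psi_0\psi+\nb\cdot(\psi\mathbf J),\qquad\mathbf J=\psi_0\nb g.
\]
We have shown that
\begin{equation}\label{eqn:taylor}
\Big|\int\tilde G_kU\Big|\le2|b_k(L)|+2|b_k(L+U)|+\poly(k)\|U\|_\cV^2\quad\text{if }\|U\|_\cV\le1/\poly(k).
\end{equation}
Since $\nb\cdot\mathbf J=-\psi_0Ag+\frac12\nb L\cdot\mathbf J$, (\ref{eqn:decay}) gives $\|\tilde G_k\|_{L^1}+\|\tilde G_k\|_{L^2}\le\poly(k)$.

To bound $\tilde G_k$ from below, we test it against a smoothed sign of $\psi$, which almost removes the divergence term. For $0<\delta\le1$, let $\Theta=\max\{-1,\min\{1,\psi/\delta\}\}$. Then
\[
\int_{|\psi|<\delta}|\nb\psi|^2=\delta\int\nb\psi\cdot\nb\Theta\le\delta\|\Delta\psi\|_{L^1},
\]
and therefore
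\[
\Big|\int\psi\,\mathbf J\cdot\nb\Theta\Big|\le\int_{|\psi|<\delta}|\mathbf J||\nb\psi|\le\poly(k)\sqrt\delta.
\]
On the other hand, by (\ref{eqn:local}) and $R^q\le Ck^{1/d}$,
\[
\int\psi_0\psi\Theta\ge\frac{\int\psi_0\psi^2}{1+\|\psi\|_{L^\infty}}\ge\frac{\min_{B_R}\psi_0}{\poly(k)}\ge e^{-Ck^{1/d}}.
\]
Take $\delta=\exp(-C'k^{1/d})$ with $C'$ large. Since $\|\nb\Theta\|_{L^2}+\|\omega\Theta\|_{L^2}\le\poly(k)/\delta$, (\ref{eqn:rich}) yields
\begin{equation}\label{eqn:move}
\sigma(\tilde G_k)\ge\exp(-Ck^{1/d}).
\end{equation}

\paragraph{Step 5: the correlations}
For $k,j\ge1$, put $\e=2^{-j}$. Let $\mathcal E_{k,j}$ be the Borel set of $U\in\cV$ for which $\lam_k(L_0+U)$ is simple and $|b_k(L_0+U)|\le\e^2$. Let
\[
\mathcal E'_{k,j}=\Big\{U\in\mathcal E_{k,j}:\ \P\big(\sqrt{1-\e^2}\,U+\e\hat V\in\mathcal E_{k,j}\big)\le\e^{1/4}\Big\}.
\]
The pair $(V,V_+)$ has the law of $(xV_0+x'V_1,\,xV_0+x'V_2)$, where $V_0,V_1,V_2$ are independent copies of $V$, $x^2=\sqrt{1-\e^2}$ and $x^2+x'^2=1$. Conditioning on $V_0$ and using Jensen's inequality, we get
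\[
\P(V\in\mathcal E'_{k,j})^2\le\P(V\in\mathcal E'_{k,j},\,V_+\in\mathcal E'_{k,j})\le\e^{1/4}\,\P(V\in\mathcal E'_{k,j}).
\]
So $\P(V\in\mathcal E'_{k,j})\le2^{-j/4}$. By the Borel--Cantelli lemma, almost surely $V\in\mathcal E'_{k,j}$ for only finitely many pairs with $k\le j^d$.

Fix such a $V$ with polynomial spacings. Let $j=\lceil C_3k^{1/d}\rceil$, where $C_3$ is large and depends on $V$. Then $V\notin\mathcal E'_{k,j}$ for every $k$. Suppose that $V\in\mathcal E_{k,j}$. If $\|\hat V\|_\cV\le\e^{-1/4}$, then $U=V_+-V$ has norm at most $2\e^{3/4}$, so (\ref{eqn:taylor}) applies. Note also that $\|U-\e\hat V\|_\cV\le\e^2\|V\|_\cV$. If in addition $V_+\in\mathcal E_{k,j}$, it follows that $|\int\tilde G_k\hat V|\le\poly(k)\e^{1/2}$. By Chebyshev's inequality, the bound on a Gaussian density and (\ref{eqn:move}),
\[
\P(V_+\in\mathcal E_{k,j}\mid V)\le C\e^{1/2}+\frac{\poly(k)\,\e^{1/2}}{\sigma(\tilde G_k)}\le\e^{1/4}
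\]
when $C_3$ is large. This says that $V\in\mathcal E'_{k,j}$, a contradiction. Hence $|b_k|>4^{-j}$ for every $k$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

We keep $\eta=1$, and we write $C_*$ for constants that depend only on $d,q,c_0,C_0$. Let $\mathcal N(E)$ be the number of eigenvalues in $[0,E]$.

\begin{lemma}\label{lem:weyl}
Assume (B.1), and put $\alpha=\min\{1/2,1/(4q-4)\}$. For large $\Lambda$, we have $\Lambda^\rho/C_*\le\mathcal N(\Lambda)\le C_*\Lambda^\rho$. Moreover, every interval in $[0,2\Lambda]$ of length at most $2x\Lambda$ contains at most $C_*x^{1/2}\Lambda^\rho+C\Lambda^{\rho-\alpha}$ eigenvalues.
\end{lemma}

\begin{proof}
For large $|\bw|$, the ratio $Q/|\bw|^{2q-2}$ lies between $1/C_*$ and $C_*$. Apply Dirichlet--Neumann bracketing on unit lattice cubes. Only the cubes that meet $\{Q\le2\Lambda\}$ contribute, and there are at most $C_*\Lambda^{d/(2q-2)}$ of them. On each, $Q$ oscillates by $O(\Lambda^{1-2\alpha})$, because $|\nb(|\nb L|^2)|+|\Delta L|\le C\omega^{2q-3}$.

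Both counting functions of the Laplacian on a unit cube equal $c_dE_+^{d/2}+O(1+E_+^{(d-1)/2})$. For $E,E'\le3\Lambda$, we have $|E_+^{d/2}-(E')_+^{d/2}|\le C_*\Lambda^{(d-1)/2}|E-E'|^{1/2}$. Hence
\[
\mathcal N(E)=c_d\int(E-Q)_+^{d/2}+O(\Lambda^{\rho-\alpha}),\qquad E\le2\Lambda.
\]
The first claim follows from the growth of $Q$, and the second from the same H\"older bound.
\end{proof}

\paragraph{Proof of part (i)}
Fix a loss for which the conclusion of Theorem \ref{thm:generic} holds. For a schedule we have $\mathcal Bu=u\,AL$, so $y_k=\langle y,\phi_k\rangle$ solves $y_k'=-\lam_ky_k+\lam_kb_ku$. Given $N$, put $\Lambda=\lam_N$, $\tau=N/\Lambda$ and $x_k=e^{-\lam_k/\Lambda}$. Let $u$ equal $u_i$ on $[\tau-(i+1)/\Lambda,\,\tau-i/\Lambda)$ for $0\le i<N$. Then
\[
y_k(\tau)=x_k^Ny_k(0)+b_k(1-x_k)\sum_{i<N}u_ix_k^i.
\]
Choose the $u_i$ by Lagrange interpolation so that this vanishes for $1\le k\le N$. For $0\le j,k\le N$ we have $|x_k-x_j|\ge|\lam_k-\lam_j|/(e\Lambda)$. Therefore
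\[
\sum_i|u_i|\le\|f_0\|\sum_{k=1}^N\frac1{|b_k|}\prod_{0\le j\le N,\ j\ne k}\frac{2e\Lambda}{|\lam_k-\lam_j|}.
\]
Let $n_k(x)$ be the number of $j\le N$, $j\neq k$, with $|\lam_j-\lam_k|\le x\Lambda$. By Theorem \ref{thm:generic}, it vanishes for $x<1/\poly(N)$. So Lemma \ref{lem:weyl} gives, for large $N$,
\[
\sum_{j\le N,\ j\ne k}\log\frac{\Lambda}{|\lam_k-\lam_j|}=\int_0^1n_k(x)\frac{dx}x\le C_*\Lambda^\rho+C\Lambda^{\rho-\alpha}\log N\le C_*N.
\]
Thus $\Gamma\nu\le\exp(C_*N+CN^{1/d})\|f_0\|$ for large $N$. Taking $N=\lceil n\rceil$, we see that Lemma \ref{lem:iterate} applies with $\varrho=\rho$, $c_1=1/C_*$, a fixed $D$ and any large $n_0$. If $d\ge2$, we may take $D=C_*$.

Let $t_j\le t<t_{j+1}$. If $\rho>1$, then $t\le C_*Dn_j^{1-1/\rho}$. If $\rho=1$, then $t\le C_*D(j+1)$. In both cases $e^{-2Dn_j}\le\Phi_a(t)$ for some $a>0$ that depends only on $C_*$ and $D$. If $\rho<1$, choose $n_0$ so large that $t_\infty\le1/a$, and put $u=0$ after $t_\infty$. In every case, (\ref{eqn:iterate}) gives
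\[
|u(t)|+\chi(t)\le C\,\Phi_a(t)\,\chi(0)
\]
when $\chi(0)$ is small. So $\Phi_a$ is attainable.

To start from $\bw_0$, first take $u=0$. By (\ref{eqn:smooth}), $\chi(1)$ is finite, and so $\chi(t)\to0$. Choose $T$ such that the construction applies at time $T$ and $C\chi(T)\le\min\{1,\e\}$, and use it from then on. The dependence of $a$ on $\eta_\infty$ follows from the rescaling in Appendix \ref{sec:generic}, which leaves $c_0$ and $C_0$ unchanged when $q=2$.

\paragraph{Proof of part (ii)}
Suppose that $\Phi_a$ is attainable. Let $y_0$ be a normalized eigenfunction with positive eigenvalue. By truncation, there are admissible initial data $f^\delta(0)$ with $f^\delta(0)/\delta\to y_0$ in $L^2(\mu)$ as $\delta\to0$. The corresponding schedules satisfy $|u|\le C$ and $\|f^\delta(t)\|\le C\delta\,\Phi_a(t)$.

We first show that the nonlinear term is negligible, although $u$ need not be small. Let $\ell(g)=\langle AL,g\rangle$, which is a nonzero continuous functional on $L^2(\mu)$. For $g\in C_c^\infty$ it equals $\int\Delta g\,d\mu$. Put $m_g(t)=\langle f^\delta(t),g\rangle=O(\delta)$. By It\^o's formula,
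\[
m_g'=-m_{Ag}+u\,[\ell(g)+m_{\Delta g}],\qquad g\in C_c^\infty.
\]
Fix $g_0\in C_c^\infty$ with $\ell(g_0)=1$, so that $u=m_{g_0}'+O(\delta)$. Given $g$, write $\Delta g=cg_0+g_1$ with $\ell(g_1)=0$. Then $m_{g_1}'=O(\delta)$, and
\[
u\,m_{\Delta g}=\Big(\frac c2m_{g_0}^2+m_{g_0}m_{g_1}\Big)'+O(\delta^2).
\]
Hence $\int_0^tu\,m_{\Delta g}=O(\delta^2(1+t))$.

Let $y$ be a weak-$*$ limit point of $f^\delta/\delta$ in $L^\infty(0,\infty;L^2(\mu))$. For almost every $t$, it satisfies $\|y(t)\|\le C\Phi_a(t)$ and
\[
\langle y(t),g\rangle=\langle y_0,g\rangle-\int_0^t\langle y,Ag\rangle,\qquad g\in C_c^\infty,\ \ell(g)=0.
\]
The function $Y(z)=\int_0^\infty e^{zt}y(t)\,dt$ is entire. Extending the pairing bilinearly, we obtain
\begin{equation}\label{eqn:laplace}
\langle Y(z),(A-z)g\rangle=\langle y_0,g\rangle\qquad\text{whenever }\ell(g)=0.
\end{equation}
Since $C_c^\infty$ is a core, this holds for all such $g$ in the domain of $A$.

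If $\ell(y_0)=0$, take $g=y_0$ and let $z$ be its eigenvalue. Then (\ref{eqn:laplace}) reads $0=1$. So $\ell$ vanishes on no eigenfunction with positive eigenvalue, and in particular all eigenvalues are simple. Now take $y_0=\phi_1$ and $F(z)=\langle Y(z),\phi_2\rangle$. Apply (\ref{eqn:laplace}) with $g=\phi_k-\ell(\phi_k)\phi_2/\ell(\phi_2)$ and $z=\lam_k$. This gives
\[
F(\lam_1)\ne0,\qquad F(\lam_k)=0\quad(k\ge3).
\]
Also $|F(z)|\le\mathcal M(\mathrm{Re}\,z)$, where $\mathcal M(x)=1+C\int_0^\infty e^{xt}\Phi_a(t)\,dt$.

For large $x$, divide $F$ on the strip $0\le\mathrm{Re}\,z\le x$ by the factors
\[
\frac{\sin[\pi(z-\lam_k)/(2x)]}{\sin[\pi(z+\lam_k)/(2x)]},\qquad k\ge3,\ \lam_k\le x/2.
\]
Each factor has modulus one on the boundary and at infinity, and it vanishes in the strip only at $\lam_k$. The quotient is therefore bounded and holomorphic. At $z=\lam_1$, the $k$th factor has modulus $(1-\theta_k)/(1+\theta_k)\le e^{-2\theta_k}$, where
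\[
\theta_k=\frac{\tan[\pi\lam_1/(2x)]}{\tan[\pi\lam_k/(2x)]}\ge\frac{\lam_1}{2\lam_k}.
\]
The three lines theorem at $z=\lam_1$ now gives
\[
\sum_{k\ge3,\ \lam_k\le x/2}\frac1{\lam_k}\le C+\frac{\log\mathcal M(x)}x.
\]
If $\rho>1$, the left side is at least $x^{\rho-1}/C_*$ by Lemma \ref{lem:weyl}, while $\log\mathcal M(x)\le C+a^{1-\rho}(x+1)^\rho$. If $\rho=1$, the left side is at least $(\log x)/C_*$, while $\log\mathcal M(x)\le(1+o(1))\,a^{-1}x\log x$. Letting $x\to\infty$ gives $a\le C_*$ in both cases. \qed

\end{document}
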